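# The Square-Root Limit of Step-Level Speculation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead Reasoning samples one step from a draft model and one from the target, and keeps the draft step if a verifier finds that they mean the same. Independent samples can disagree even when the models are identical, so this rule has a bounded speedup even with a perfect draft. We ask how fast any lossless decoder can be with the same interface: sampled steps, an ideal verifier, and $M$ concurrent target calls. With a perfect draft, each step costs about as many rounds as the total variation error of an $M$-sample histogram of that step's meaning, plus $1/M$. We give a decoder that attains this cost for every target, paying an additional squared Hellinger distance when the draft is imperfect. We also prove that no adaptive decoder beats this cost, on any target, by more than a factor $O(\log\log M)$. The factor is constant when steps have boundedly many meanings, and it is necessary in general. For a fixed nondegenerate law on finitely many meanings, the optimal speedup is $\Theta(\sqrt M)$, compared with $O(1)$ for matching along a chain and $O(\log M)$ for matching along a tree.

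## 1 Introduction

Reasoning models write long chains of steps, each of which waits for the one before it. Fu et al. [1] shorten this wait with Lookahead Reasoning. A draft model writes several steps ahead, the target writes its own step at each drafted prefix in one batch, and a verifier compares the pairs. The draft is kept up to the first disagreement. At acceptance rate $\alpha$, the speedup is at most $1/(1-\alpha)$.

This rule lacks a basic property of token-level speculative sampling [2]: it does not always accept a perfect draft. Suppose both models choose uniformly between two sensible next steps. Then $\alpha=1/2$ and the speedup is at most 2, whatever the hardware. Token-level verification avoids the problem by reading probabilities. The probability of a *meaning*, however, is a sum over all its wordings, and neither the model nor the verifier reports it.

We therefore ask: **how much lossless speedup can $M$ concurrent target calls buy when meanings can only be sampled and compared?**

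For the two-choice example the answer is $\Theta(\sqrt M)$, for the following informal reason. Spreading the budget over $k$ steps gives $M/k$ samples per step. Each step's likelihood ratio is then estimated with variance about $k/M$. The whole block's ratio has variance about $k^2/M$, which stays bounded up to $k\approx\sqrt M$. Turning this into a theorem requires an exact rule that uses estimated ratios. It also requires a converse that covers draft trees, uneven budgets and samples reused over many rounds.

Our contributions are as follows. (1) We give **Recount**, a lossless extension of Lookahead Reasoning that uses no probabilities, and bound its rounds for every history-dependent target and draft. (2) We prove a lower bound for every target and every lossless decoder. For accurate drafts it matches Recount within a doubly logarithmic factor, which cannot be removed from the bound. (3) We show that the draft-error term is needed up to a logarithm, and that the square-root limit persists for approximate decoders on long generations.

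## 2 Background

**Ideal Verifier.** We assume that the verifier tests an equivalence relation on steps, whose classes we call meanings. We also assume that each model's next meaning depends on the history only through the earlier meanings. Under these assumptions Lookahead Reasoning preserves the law of the sequence of meanings.

Meanings form a countable set $\mathcal A$ with $|\mathcal A|\ge2$, and an answer has $N$ steps. At a context $v\in\mathcal A^{<N}$, the target and draft have next-step laws $p_v$ and $q_v$. We write $p(v)$ for the target probability of the prefix $v$, and $v\preceq X$ when $v$ is a prefix of $X$. The acceptance rate of [1] is the collision probability $\alpha_v=\sum_a p_v(a)q_v(a)$.

**Decoders.** In each round, a decoder chooses at most $M$ contexts, with repetition allowed, and receives an independent target sample at each. Draft calls, verifier calls and computation are free. The decoder is *lossless* if, for every target $p$, it halts almost surely with an output $X\sim p$. If it uses $R$ rounds, its speedup is $N/\mathbb ER$. Our lower bounds allow it to know $q$, to name any context, and to postpone all output until the end.

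**Two Errors.** Put
$$g(x)=\min\{1,(Mx)^{-1/2}\},\qquad \phi(x)=xg(x)=\min\{x,\sqrt{x/M}\},$$
with $g(0)=1$. List the probabilities of $p_v$ as $p_{v,(1)}\ge p_{v,(2)}\ge\cdots$, padded with zeros. Define
$$\varepsilon_K(v)=\sum_{i=2}^K\phi(p_{v,(i)}),\qquad \varepsilon=\varepsilon_\infty,\qquad \Delta(v)=\sum_a\Big(\sqrt{p_v(a)}-\sqrt{q_v(a)}\Big)^2 .$$
We call $\varepsilon$ the *sampling error* and $\Delta$ the *draft error*. By standard binomial estimates [3], $\varepsilon(v)$ is within universal factors of the expected total variation distance between $p_v$ and its $M$-sample histogram. The proofs do not use this interpretation.

For a function $f$ of the context, write
$$\langle f\rangle=\mathbb E_{X\sim p}\sum_{t=1}^N f(X_{<t}).$$

## 3 Method

We first describe the decoder, then bound its rounds, and then compare it with all other decoders. Proofs are in Appendix A.

### 3.1 Recount: Step-Level Verification from Samples

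Call a position *disputed* if its draft and target samples differ. Recount draws more samples at each dispute. It then forgets which model produced which of the two original steps. Given the counts, the odds of the two assignments are known exactly, although $p$ and $q$ are unknown. These odds can be passed to the block verification rule of Sun et al. [4].

**Algorithm 1 (one cycle, starting at the committed context $v_1$).**

1. **Draft and compare.** Draft $\min\{M,N-|v_1|\}$ steps $y_t\sim q_{v_t}$, where $v_{t+1}=v_ty_t$. In one round, draw $z_t\sim p_{v_t}$ at each of these positions.

2. **Size the recounts.** If $y_t=z_t$, set $n_t=1$. Otherwise draw fresh *pilot* samples from $q_{v_t}$ until both $y_t$ and $z_t$ have appeared or $M$ have been drawn. If this takes $G_t$ samples, set $n_t=\lceil\sqrt{MG_t}\rceil$. Let $\gamma$ be the first $t$ with $n_1+\dots+n_t\ge M$, or the last drafted position if there is none. Discard later positions.

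3. **Recount.** At each dispute $t\le\gamma$, draw $n_t-1$ more samples from each model. Let $C_t$ and $D_t$ count the meanings among the $n_t$ target and $n_t$ draft samples. These include $z_t$ and $y_t$ and exclude the pilot. Define two laws on $\{y_t,z_t\}$ by
$$Q_t(y_t)=P_t(z_t)=\frac{D_t(y_t)C_t(z_t)}{D_t(y_t)C_t(z_t)+D_t(z_t)C_t(y_t)}.$$
At an undisputed position, let $P_t=Q_t$ be the point mass at $y_t$.

4. **Verify the block.** Set $w_0=1$ and $w_t=\min\{1,w_{t-1}P_t(y_t)/Q_t(y_t)\}$. With probability $w_\gamma$, commit $y_1\cdots y_\gamma$. Otherwise visit $t=\gamma,\dots,1$ in turn. At position $t$, select each $x\in\{y_t,z_t\}$ with probability
$$\rho_t(x)=\frac{(w_{t-1}P_t(x)-Q_t(x))_+}{1-\sum_{x'}\min\{w_{t-1}P_t(x'),Q_t(x')\}}\qquad(0/0=0),$$
and select nothing with the remaining probability. If $x$ is selected, commit $y_1\cdots y_{t-1}x$ and end the cycle.

The numerators of $\rho_t$ sum to at most its denominator, because $w_{t-1}\le1$. Since $n_t\le M$, stage 3 makes fewer than $2M$ target calls. A cycle therefore takes at most three rounds.

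### 3.2 Theoretical Speedup Analysis

**Theorem 1 (Rounds of Recount).** *Recount is lossless. For all $p,q,N,M$,*
$$\mathbb ER\le 6+\frac{6N}{M}+5500\,\langle\varepsilon+\Delta\rangle .$$

We have not optimized the constant. Since $\varepsilon(v)\le1-\alpha_v$ and $\Delta(v)\le2(1-\alpha_v)$, the last term is never of larger order than the expected number of rejections under matching. With a perfect draft it tends to zero as $M$ grows, whereas $1-\alpha_v$ does not depend on $M$.

### 3.3 Optimality under Concurrency Constraints

For $2\le K\le\infty$, let $J_K=\lceil\log_2\ln(3\min\{K,M\})\rceil$.

**Theorem 2 (Lower Bound for Every Target).** *For every draft, every lossless decoder, every target and every $2\le K\le\infty$,*
$$\mathbb ER\ge\max\Big\{\frac NM,\ \frac{\langle\varepsilon_K\rangle}{204\,J_K}\Big\}.$$

This holds even for a decoder designed for the given target, as long as it remains correct on other targets.

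**Corollary (Optimal Round Count).** *Let $T=1+N/M+\langle\varepsilon\rangle$, and suppose $\langle\Delta\rangle\le T$, as holds when $q=p$. Suppose each $p_v$ has at most $K\le\infty$ possible meanings. Then Recount uses $O(T)$ expected rounds, and every lossless decoder uses $\Omega(T/J_K)$. The constants are universal.*

The factor $J_K$ reflects a gain that is actually available.

**Theorem 3 (The Double Logarithm Is Necessary).** *Let $|\mathcal A|=M$ be sufficiently large, and let every $q_v$ be uniform. There is a lossless decoder that, when $p=q$, satisfies*
$$\mathbb ER\le2\lceil N/\ell\rceil,\qquad \ell=\lfloor\tfrac12\log_2\log_2M\rfloor .$$
*Here $\langle\varepsilon\rangle=N(1-1/M)$, so the optimal speedup for $N\ge\ell$ is $\Theta(\log\log M)$.*

The draft error cannot give a lower bound for each individual target, since a decoder may have a better draft built in. It does give one over a small family. Call $p'$ a *hybrid* if $p'_v\in\{p_v,q_v\}$ at every context.

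**Theorem 4 (The Draft Error Is Necessary).** *For all $p,q$ and every lossless decoder, there is a hybrid target on which*
$$\mathbb ER\ge\frac{\langle\Delta\rangle}{4(1+\ln M)},$$
*with both sides evaluated for that hybrid. By Theorems 1 and 2, Recount is within a factor $O(1+\log M)$ of the decoder on that target.*

This parallels known converses for decoders that see probabilities [5, 6]. We include it to account for every term of Theorem 1. Finally, the square-root limit does not depend on demanding exactness.

**Theorem 5 (Approximate Decoders).** *Let $\mathcal A=\{\pm1\}$, let $q$ be uniform, and put $\delta=1/(2\sqrt M)$. Consider the targets $p^\sigma_v(a)=(1+\delta\sigma_va)/2$ with $\sigma_v\in\{\pm1\}$. Suppose a decoder, not necessarily lossless, has $\mathbb ER\le\bar R$ on all of them. Then on one of them its output has total variation error at least*
$$1-20\sqrt{M/N}-408\,\bar R\sqrt M/N .$$

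On this family Recount is exact and uses $O(1+N/\sqrt M)$ expected rounds. When $N\gg M$, any speedup of larger order forces the error toward 1.

## 4 Examples

### 4.1 End-to-End Speedup

Take $q=p$, the same sorted step law at every context, and $N\ge M$. The last column below follows from Theorems 1–3.

| Step law | Ceiling $1/(1-\alpha)$ of [1] | Optimal lossless speedup |
|---|---|---|
| Uniform on a fixed number $K\ge2$ of meanings | $K/(K-1)$ | $\Theta(\sqrt M)$ |
| $(1-\eta,\eta)$, with $1/M\le\eta\le1/2$ | $\Theta(1/\eta)$ | $\Theta(\sqrt{M/\eta})$ |
| $p_{(i)}\propto i^{-\beta}$, fixed $\beta>2$ | $O(1)$ | $\Theta(\sqrt M)$ |
| $p_{(i)}\propto i^{-\beta}$, fixed $1<\beta<2$ | $O(1)$ | $M^{1-1/\beta}$, within $O(\log\log M)$ |
| Uniform on $M$ meanings | $M/(M-1)$ | $\Theta(\log\log M)$ |

The first three rows use Theorem 2 with $\varepsilon_2$. For the fourth, split the sum defining $\varepsilon$ at $i=M^{1/\beta}$.

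### 4.2 Ablation Study

**Without Recounts.** Setting every $n_t=1$ makes Algorithm 1 keep the draft up to the first dispute and then take the target's step. This is the rule of [1].

**With Branches Instead.** Suppose a decoder takes one target sample at each of $M$ contexts in a tree and follows those samples. With $K$ uniform meanings, it reaches a given context at depth $d$ with probability at most $K^{-d}$. Its expected progress is at most $\sum_{d\ge0}\min\{1,MK^{-d}\}\le\log_KM+3$.

**Without Block Verification.** Take two uniform meanings, use one recount size $n$ for all disputes, and verify each step separately. By (6) below, the rejection probability is $\mathbb E|\hat p-\hat q|=\Theta(n^{-1/2})$, where $\hat p,\hat q$ are independent frequencies in $n$ fair flips. Each step costs $\Theta(n)$ calls on average. The speedup is therefore $O(\min\{\sqrt n,M/n\})=O(M^{1/3})$.

## 5 Related Work

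**Speculative Decoding.** Speculative sampling [2] and block verification [4] read both models' probabilities. Stage 4 of Algorithm 1 is the rule of [4] without its bonus token. Yin et al. [7] express the rejections of the token-by-token rule through total variation. Pankratov and Alistarh [5] obtain logarithmic speedup laws for deterministic draft trees. Pan [6] extends these to dependent text and gives a converse in terms of KL divergence. Anari et al. [8] use sequence-level speculation to improve parallel sampling under a different oracle. With probabilities, a perfect draft gives speedup $M$, so the sampling-error bound of Theorem 2 is specific to the sample interface.

**Step-Level Reasoning.** The interface and the concurrency budget come from [1]. Estimating the probability of a meaning by clustering samples follows Kuhn et al. [9]. SemanticSpec [10] predicts these probabilities from hidden states and uses their ratio for acceptance. It is not lossless, and it sets aside sampling at inference time as too costly. Our results determine that cost.

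**Exact Simulation from Samples.** Exactness despite unknown probabilities is the theme of Bernoulli factories [11] and pseudo-marginal methods [12]. The recent preprint [13] concerns sample-only coupling. We have not been able to consult its statements, and we claim no novelty for the one-step construction in Lemma 1. Our claims concern the round complexity of whole generations.

Theorem 2 begins with a classical change of measure, as in sequential estimation [14]. Its new ingredient is a bound on the evidence that one round can place along any path of a tree. Theorem 3 combines exponential races [15, 16] with a doubly exponential schedule reminiscent of [17].

## 6 Limitation and Conclusion

With a good draft, a sample-and-compare verifier can turn concurrency into polynomial lossless speedup, at a rate set by the target's histogram error.

Our results are theoretical, and we ran no experiments. They assume an ideal verifier, equal step latencies and free drafting. The constants are too large to establish a gain at current batch sizes, and a large draft error removes the polynomial gain. The lower bounds do not cover decoders that use logits or control the target's random seed. For a general target with many meanings, the optimum is determined only within the factor $J_K$.

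## Appendix A: Detailed Speedup Analysis

We view prefixes as the vertices of a tree, and identify $va$ with the edge from its *tail* $v$ to its *head* $va$. The supporting lemmas follow the theorems.

### A.1 Performance of Recount

**Proof of Theorem 1.** Fix a cycle and expose its positions in order. Let $\mathcal F_t$ contain all samples at positions up to $t$, so that $\gamma$ is a stopping time. The *record* $\omega_t$ consists of the unordered set $\{y_t,z_t\}$, the size $n_t$ and the counts.

By Lemma 1, given $\mathcal F_{t-1}$ and $\omega_t$, the step $y_t$ has law $Q_t$. Also $\mathbb E[P_t\mid\mathcal F_{t-1}]=p_{v_t}$. For a position with context $v$, define
$$h(v)=\mathbb E\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,\qquad \bar n(v)=\mathbb En .$$

**Step 1: Losslessness.** Let $A_{\gamma+1}$ be the event that the first coin in stage 4 accepts the block. For $t\le\gamma$, let $A_t$ be the event that either this happens or a selection is made at a position at least $t$. Complete any committed prefix by ordinary target sampling, and call the result $\tilde X$.

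We claim that on $\{t\le\gamma+1\}$, for every full suffix $u$,
$$\Pr(A_t,\ \tilde X=v_tu\mid\mathcal F_{t-1})=w_{t-1}\,p(u\mid v_t).\tag{1}$$
We use downward induction on $t\le M+1$. On $\{t=\gamma+1\}$ the claim holds by definition.

On $\{t\le\gamma\}$, condition also on $\omega_t$, and put $m(x)=\min\{w_{t-1}P_t(x),Q_t(x)\}$. By induction, the event $\{A_{t+1},\tilde X=v_txu\}$ has probability $m(x)p(u\mid v_tx)$. The backward pass therefore reaches $t$ with probability $1-\sum_xm(x)$. It selects $x$ there with total probability $(w_{t-1}P_t(x)-Q_t(x))_+$. Adding the two contributions gives
$$\Pr(A_t,\ \tilde X=v_txu\mid\mathcal F_{t-1},\omega_t)=w_{t-1}P_t(x)\,p(u\mid v_tx).\tag{2}$$
Averaging over $\omega_t$ proves (1).

At $t=1$, (1) says that the cycle almost surely commits at least one step, and that its completion has the target law. Induction on the remaining length proves losslessness.

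**Step 2: A potential for the weights.** Let $F(w)=1-(1-w)_+^2$ on $[0,\infty)$. Its derivative lies in $[0,2]$ and is 2-Lipschitz. Hence, for $w\in[0,1]$ and $L\ge0$,
$$F(wL)\ge F(w)+F'(w)w(L-1)-w\min\{(L-1)^2,2|L-1|\}.$$
The minimum is at most $8(\sqrt L-1)^2$. To see this, use its first term for $L\le3$ and its second for $L\ge3$.

Take $L=P(y)/Q(y)$ with $y\sim Q$, and let $r=P\{x:Q(x)=0\}$. Then
$$\mathbb E(L-1)=-r,\qquad \mathbb E(\sqrt L-1)^2+r=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2.$$
Since $F$ is constant beyond 1, on $\{t\le\gamma\}$ we obtain
$$\mathbb E[F(w_t)\mid\mathcal F_{t-1}]\ge F(w_{t-1})-8w_{t-1}h(v_t).$$
Summing over $t$ and using $F(w)\le2w$ gives
$$1\le2\Pr(A_{\gamma+1})+8\,\mathbb E\sum_{t\le\gamma}w_{t-1}h(v_t).\tag{3}$$

**Step 3: Counting cycles.** On $A_{\gamma+1}$, either the answer is finished or $\sum_{t\le\gamma}n_t\ge M$. Moreover $A_{\gamma+1}\subseteq A_t$, and by (2) the conditional probability of $A_t$ is $w_{t-1}$ even after $n_t$ is revealed. Thus
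$$\Pr(A_{\gamma+1})\le\Pr(\text{last cycle})+\frac1M\,\mathbb E\sum_{t\le\gamma}w_{t-1}\bar n(v_t).$$
Put $f=8h+2\bar n/M$. For $t\le\gamma$, the cycle commits a step at $v_t$ exactly on $A_t$. So (3) gives
$$1\le2\Pr(\text{last cycle})+\mathbb E\sum_{v\,:\,\text{the cycle commits a step at }v}f(v).$$
Summing over cycles, their expected number is at most $2+\langle f\rangle$. Lemma 2 gives $f\le2/M+1816(\varepsilon+\Delta)$. Each cycle takes at most three rounds, which proves the bound. ∎

### A.2 Optimality under Concurrency Constraints

**Proof of Theorem 2.**

**Step 1: Every output context is called.** Fix $va$. Change the target only at $v$, so that $a$ has probability zero there. The event that the decoder never calls $v$ and outputs an extension of $va$ has the same probability under both targets. That probability must be zero. Hence all $N$ contexts on the output path are called, and $R\ge N/M$ almost surely.

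**Step 2: The output must be supported by evidence.** By monotone convergence we may take $K<\infty$. At each $v$, mark the edges of positive probability whose ranks are $2,\dots,K$.

Fix a marked edge $va$, and put $x=p_v(a)\le1/2$. Define $p'$ by lowering this probability to $(1-g(x))x$ and rescaling the others at $v$ proportionally. Then $p'_v\ll p_v$. The likelihood ratio of one sample has mean 1 and variance
$$g(x)^2x/(1-x)\le2/M.\tag{4}$$

Let $\Lambda_r$ be the likelihood ratio of all samples at $v$ in the first $r$ rounds. Changing measure on each event $\{R=r,\ va\preceq X\}$ and summing gives
$$\mathbb E[\Lambda_R\mathbf 1_{va\preceq X}]=p'(va)=(1-g(x))\,p(va).$$
This uses halting and losslessness under $p'$.

Put $\pi_{va,r}=1/(1+\Lambda_r)$, so that $\pi_{va,0}=1/2$. We have $1-\Lambda_R\le4(\pi_{va,R}-\frac12)$, because the difference is $(1-\Lambda_R)^2/(1+\Lambda_R)$. Therefore
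$$p(v)\phi(x)=\mathbb E[(1-\Lambda_R)\mathbf 1_{va\preceq X}]\le4\,\mathbb E[(\pi_{va,R}-\tfrac12)\mathbf 1_{va\preceq X}].$$

Let $\xi_{va,r}=\pi_{va,r}-\pi_{va,r-1}$ on marked edges, and zero elsewhere. Let $Y_r\ge0$ be the largest sum of these increments along a path from the root, allowing the empty path. Summing over marked edges gives
$$\langle\varepsilon_K\rangle\le4\,\mathbb E\sum_{r\le R}\ \sum_{va\preceq X}\xi_{va,r}\le4\,\mathbb E\sum_{r\le R}Y_r.\tag{5}$$

**Step 3: One round supplies little evidence.** Condition on the past and on the calls chosen for round $r$. Suppose that $M\mu_v$ of them are at $v$. For a marked edge $va$, let $\lambda$ be the likelihood ratio of the new samples, and let $\Lambda=\Lambda_{r-1}$. By (4),
$$\mathbb E\lambda=1,\qquad\mathbb E(1-\lambda)^2\le e^{2\mu_v}-1\le7\mu_v.$$
The increment $\xi\in[-1,1]$ satisfies
$$\xi=\frac{\Lambda(1-\lambda)}{(1+\Lambda)(1+\Lambda\lambda)}=\frac{\Lambda(1-\lambda)}{(1+\Lambda)^2}+\frac{\Lambda(1-\lambda)}{1+\Lambda}\,\xi .$$
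The first form gives $|\xi|\le|1-\lambda|$, so $\mathbb E\xi^2\le7\mu_v$. The second then gives $|\mathbb E\xi|\le7\mu_v$.

The families of increments at different tails are conditionally independent. Lemma 3 therefore bounds the conditional mean of $Y_r$ by $51J_K$. Substituting into (5) finishes the proof. ∎

**Proof of Theorem 3.** Put $c=8\ell^2$ and $b_j=c^{2^j-1}$. For large $M$ we have $c^{2^\ell}\le M$.

In each round, build a tree with levels $0,\dots,\ell-1$ below the committed context, truncated at the horizon. Give each vertex fresh independent rate-one exponential clocks $(E_a)_{a\in\mathcal A}$. The children of a vertex at level $j<\ell-1$ are its $cb_j$ meanings with the smallest clocks. Level $j$ then has $b_j$ vertices. At each of them, call the target
$$m_j=\lfloor M/(\ell b_j)\rfloor\ge M/(2\ell b_j)$$
times. The total is at most $M$.

Now walk down from the root. At a vertex with counts $C$, commit $x=\arg\min_aE_a/C(a)$, and continue if that child is in the tree. Given the counts, $x$ has law $C/m_j$. The clocks and samples used here are fresh, so $x$ has law $p_v$ given the earlier walk. The decoder is thus lossless.

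Suppose $p$ is uniform. Given the counts, the winning time $\tau=E_x/C(x)$ is exponential with rate $m_j$ and is independent of $x$. Given also $x$ and $\tau$, each $E_a-C(a)\tau$ with $a\ne x$ is a rate-one exponential. So $E_a<E_x$ has conditional probability at most $C(x)\tau$.

Since $\mathbb EC(x)=1+(m_j-1)/M\le2$, the expected number of clocks below $E_x$ is at most $2M/m_j$. By Markov's inequality, the walk leaves the tree at a level $j<\ell-1$ with probability at most
$$\frac{2M}{m_j\,cb_j}\le\frac1{2\ell}.$$
Each round therefore commits $\ell$ steps or finishes the answer with conditional probability at least $1/2$. This gives the stated bound. The converse is Theorem 2. ∎

**Proof of Theorem 4.** Draw independent fair signs $\sigma_v$. Use $p_v$ as the target's law at $v$ if $\sigma_v=1$, and $q_v$ otherwise. With $0/0=0$, put
$$d_{va}=\frac{p_v(a)-q_v(a)}{p_v(a)+q_v(a)},\qquad\zeta_{va}=\sigma_vd_{va}-\tfrac12d_{va}^2\le1 .$$
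By losslessness, the event $v\preceq X$ is independent of $\sigma_v$. Given this event, the next edge has expected weight
$$\tfrac14\sum_a\big(p_v(a)+q_v(a)\big)d_{va}^2\ge\tfrac14\sum_a\big(\sqrt{p_v(a)}-\sqrt{q_v(a)}\big)^2.$$
The last sum is at least the hybrid's draft error at $v$. Hence $\mathbb E\sum_{va\preceq X}\zeta_{va}$ is at least a quarter of the average of $\langle\Delta\rangle$ over hybrids.

Charge each output edge to the round in which its tail is first called. Such a round exists by Step 1 of Theorem 2. Given the past, the signs at a round's newly called vertices are independent and fair.

For each newly called $u$, let $Z_u$ be the sum of $\zeta$ over those edges from the root to $u$ whose tails are newly called. Since $\cosh d\le e^{d^2/2}$, we have $\mathbb Ee^{Z_u}\le1$, and so $\mathbb E\max_uZ_u\le\ln M$. The maximum is nonnegative, because a topmost new vertex has $Z_u=0$. We take it to be zero if there is no new vertex.

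The round's charge is at most $1+\max_uZ_u$. The expected total weight is therefore at most $(1+\ln M)\mathbb ER$. The claimed inequality thus holds on average over hybrids, and hence for one of them. ∎

**Proof of Theorem 5.** Assume $M\le N$, since otherwise the claim is trivial. Let $S=\sum_t\sigma_{X_{<t}}X_t$. Under $p^\sigma$, this is a sum of $N$ independent signs with mean $\delta$. By Chebyshev's inequality, $S\ge\delta N/2$ with probability at least $1-16M/N$.

Now draw the $\sigma_v$ independently and uniformly, and run the decoder. Given any transcript, the signs remain independent, because the likelihood factors over vertices. Let $\pi_{va}$ be the posterior probability that $\sigma_v=a$.

In a round with $M\mu_v$ calls at $v$, let $P_+$ and $P_-$ be the laws of those samples when $\sigma_v=a$ and $\sigma_v=-a$. The increment $\xi$ of $\pi=\pi_{va}$ has conditional mean zero, and
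$$\mathbb E\xi^2=\pi^2(1-\pi)^2\sum\frac{(P_+-P_-)^2}{\pi P_++(1-\pi)P_-}\le\chi^2(P_-\|P_+)=\Big(1+\frac{4\delta^2}{1-\delta^2}\Big)^{M\mu_v}-1\le7\mu_v.$$
So Lemma 3 applies with $K=2$, for which $J_2=1$.

Given the final transcript and output, $S$ has mean $\bar S=2\sum_{va\preceq X}(\pi_{va}-\frac12)$ and variance at most $N$. As in (5), $\mathbb E\bar S_+\le102\bar R$. By Markov's inequality, the decoder produces $S\ge\delta N/2$ with probability at most
$$\frac{4\sqrt M}{N}\big(102\bar R+\sqrt N\big).$$
Some fixed $\sigma$ satisfies this bound. Subtracting it from the target's probability of the same event proves the claim. ∎

### A.3 Supporting Lemmas

In Lemmas 1 and 2, fix a context and write $p_a,q_a$ for its next-step probabilities.

**Lemma 1.** *The laws $P,Q$ are functions of the record. Given the record, $y\sim Q$ and $z\sim P$. In particular $\mathbb EP=p$.*

*Proof.* The claim is immediate without a dispute. For $a\ne b$, let $\nu_{ab}$ be the law of $n$ given $(y,z)=(a,b)$. The pilot rule is symmetric, so $\nu_{ab}=\nu_{ba}$. By exchangeability,
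$$\Pr(y=a,z=b,n,C,D)=\nu_{ab}(n)\,\mathrm{Mult}_n(D;q)\,\mathrm{Mult}_n(C;p)\,\frac{D(a)}n\,\frac{C(b)}n,\tag{6}$$
where $\mathrm{Mult}_n$ is the multinomial mass function. Exchanging $a$ and $b$ changes only the last two factors. The two assignments therefore have conditional odds $D(a)C(b):D(b)C(a)$. ∎

**Lemma 2.** *We have $h\le222(\varepsilon+\Delta)$ and $(\bar n-1)/M\le20(\varepsilon+\Delta)$.*

*Proof.* Put $u_a=\max\{p_a,q_a\}$ and $\Phi=\sum_{a\ne b}u_a\phi(u_b)$. All sums over $a\ne b$ range over ordered pairs.

**Step 1: Bounding $\Phi$.** Let $a^*$ be a mode of $p$. We have $\sum_au_a\le2$ and $u_a\phi(u_{a^*})\le u_a/\sqrt M\le\phi(u_a)$. Splitting off the terms with $b=a^*$ gives $\Phi\le3\sum_{a\ne a^*}\phi(u_a)$.

The function $\phi$ is increasing and subadditive, with $\phi(x)\le x$. Also
$$x\le2x'+2(\sqrt x-\sqrt{x'})^2.\tag{7}$$
Hence $\phi(u_a)\le2\phi(p_a)+2(\sqrt{p_a}-\sqrt{q_a})^2$, and $\Phi\le6(\varepsilon+\Delta)$.

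**Step 2: The cost.** For the pair $\{a,b\}$, the pilot length is $G=\min\{M,\max(G_a,G_b)\}$. Here $G_a$ is geometric with parameter $q_a$, and infinite if $q_a=0$. Jensen's inequality gives $\mathbb E\sqrt{G/M}\le g(q_a)+g(q_b)$.

By (7), $p_bg(q_b)\le2\phi(q_b)+2(\sqrt{p_b}-\sqrt{q_b})^2$. Therefore
$$\frac{\bar n-1}M\le\sum_{a\ne b}q_ap_b\big(g(q_a)+g(q_b)\big)\le3\Phi+2\Delta\le20(\varepsilon+\Delta).$$

**Step 3: One frequency.** Under $\mathbb E_{ab}$, draw $n\sim\nu_{ab}$ and then independent $n$-sample histograms $\hat p,\hat q$. Since $\Pr(G_b\le s)\le q_bs$,
$$\mathbb EG_b^{-1/2}\le\int_0^\infty\min\{1,q_b/r^2\}\,dr=2\sqrt{q_b}.$$
Thus $\mathbb E_{ab}[1/n]\le1/M+2\sqrt{q_b/M}$.

An $n$-sample frequency $\hat x$ with mean $x$ satisfies $\mathbb E(\sqrt{\hat x}-\sqrt x)^2\le\min\{2x,1/n\}$. Indeed, the square is at most both $\hat x+x$ and $(\hat x-x)^2/x$. Considering $u_b\le1/M$ and $u_b>1/M$ separately, and likewise for $a$, gives
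$$\mathbb E_{ab}(\sqrt{\hat p_b}-\sqrt{p_b})^2\le3\phi(u_b),\qquad\mathbb E_{ab}(\sqrt{\hat q_a}-\sqrt{q_a})^2\le3\phi(u_a).$$

**Step 4: The noise.** Independent variables $U,V\ge0$ with means $\bar U,\bar V$ satisfy
$$\mathbb E(\sqrt{UV}-\sqrt{\bar U\bar V})^2\le\bar V\,\mathbb E(\sqrt U-\sqrt{\bar U})^2+\bar U\,\mathbb E(\sqrt V-\sqrt{\bar V})^2.$$
After expanding, this is $1-st\le(1-s)+(1-t)$ for $s,t\in[0,1]$. Applying it given $n$, and using Step 3, yields
$$\sum_{a\ne b}\mathbb E_{ab}\big(\sqrt{\hat q_a\hat p_b}-\sqrt{q_ap_b}\big)^2\le6\Phi .$$
We also have
$$\sum_{a\ne b}(\sqrt{q_ap_b}-\sqrt{q_bp_a})^2=2-2(1-\Delta/2)^2\le2\Delta.$$
By (6) and the inequality $(r+s+t)^2\le3(r^2+s^2+t^2)$,
$$h=\sum_{a\ne b}\mathbb E_{ab}\big(\sqrt{\hat q_a\hat p_b}-\sqrt{\hat q_b\hat p_a}\big)^2\le36\Phi+6\Delta\le222(\varepsilon+\Delta).\qquad∎$$

**Lemma 3.** *In a rooted tree of finite depth, give the vertices masses $\mu_v\in\{0,1/M,2/M,\dots\}$ with total at most 1. Mark at most $K$ edges out of each vertex, where $2\le K<\infty$. Let the edges carry random variables $\xi_{va}\in[-1,1]$ that vanish on unmarked edges. Suppose that the families $(\xi_{va})_a$ are independent over $v$, and that*
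$$|\mathbb E\xi_{va}|\le7\mu_v,\qquad\mathbb E\xi_{va}^2\le7\mu_v .$$
*Then the largest sum along a path from the root has expectation at most $51J_K$.*

*Proof.* Only finitely many of the variables can be nonzero. Let $s_v$ be the total mass of $v$ and its descendants.

**Step 1: One scale.** Fix $\theta\ge1$. Let $\mathcal S$ be a set of edges, at most $e^\theta$ from each tail, whose tails all satisfy $s_v\le e^{1-\theta}$. We show that, after setting $\xi=0$ outside $\mathcal S$, the expected maximum is at most 25.

Let $Y_v\ge0$ be the largest sum along a downward path from $v$. Put $\Psi(y)=\cosh(\theta y)-1$, $B_v=\mathbb E\Psi(Y_v)$ and $\kappa=7e^\theta$. Since $|\xi_{va}|\le1$,
$$\mathbb Ee^{\pm\theta\xi_{va}}\le1+\theta|\mathbb E\xi_{va}|+(e^\theta-1-\theta)\mathbb E\xi_{va}^2\le1+\kappa\mu_v .$$
We have $\Psi(Y_v)\le\sum_a\Psi(\xi_{va}+Y_{va})$, and $\xi_{va}$ is independent of $Y_{va}$. An edge in $\mathcal S$ contributes at most $(1+\kappa\mu_v)B_{va}+\kappa\mu_v$ to the expected sum. Any other edge contributes $B_{va}$. Hence
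$$B_v\le(1+\kappa\mu_v)\sum_aB_{va}+e^\theta\kappa\mu_v .$$
Induction from the leaves gives $B_v\le e^\theta\kappa s_ve^{\kappa s_v}$.

The topmost vertices with $s_v\le e^{1-\theta}$ have disjoint subtrees, which together contain $\mathcal S$. Each of them has $\kappa s_v\le7e$. Summing over them gives $B_{\rm root}\le7e^{2\theta+7e}$. Since $e^{\theta y}\le2\Psi(y)+2$, Jensen's inequality yields
$$\mathbb EY_{\rm root}\le2+(7e+\ln16)/\theta\le25.$$

**Step 2: All scales.** Write $J=J_K$, $\theta_j=2^j$ and $\tau_j=e^{1-\theta_j}$, so that $\tau_0=1$.

For $0\le j<J$, let $\mathcal S_j$ contain the edges whose endpoints both have $s\in(\tau_{j+1},\tau_j]$. A vertex is the tail of at most $\tau_j/\tau_{j+1}=e^{\theta_j}$ such edges, so Step 1 applies with $\theta_j$.

Let $\mathcal S_J$ contain the marked edges whose tails have $0<s_v\le\tau_J$. Recall that $e^{\theta_J}\ge3\min\{K,M\}$. If $K\le M$, Step 1 applies with $\theta_J$. If $K>M$, then $\tau_J<1/M$ and $\mathcal S_J$ is empty.

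Every other edge with a nonzero variable takes $s$ from above $\tau_j$ to at most $\tau_j$, for some $1\le j\le J$. Since $s$ is nonincreasing along a path, a path contains at most $J$ such edges, each contributing at most 1. The expected maximum is therefore at most $25(J+1)+J\le51J$. ∎
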